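\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\veps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\bA}{\mathbf A}
\newcommand{\bM}{\mathbf M}
\newcommand{\bN}{\mathbf N}
\newcommand{\bP}{\mathbf P}
\newcommand{\bU}{\mathbf U}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Poi}{\operatorname{Poi}}

\title{Spectral Graph Clustering in the Shuffle Model:\\ Optimal Accuracy and the $n^{1/3}$ Degree Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much shuffling can help spectral clustering under edge differential privacy. Each of $n$ users knows its own neighbors and sends one batch of anonymous messages, and privacy must survive if a small constant fraction of the users drop out. On graphs of maximum degree $D$, the optimal spectral-norm error is $\min\{D,(nD)^{1/4}/\sqrt\veps\}$ up to logarithmic factors, against $\min\{D,\sqrt n/\veps\}$ without a shuffler. The same quantity is the eigengap needed for clustering, and we also find the optimal eigenspace error above it. In block models, shuffling therefore lowers the required average degree from $n^{1/2}$ to $n^{1/3}$, and no further. Our main contribution is the lower bound. It allows any number of messages of any length and also applies to secure aggregation. Finally, for repeated shuffling with stronger dropout tolerance, we show that clustering at degree $d\ge\log^7 n$ takes $\Theta(\log n/\log d)$ rounds.
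\end{abstract}

\section{Introduction}

In many networks each person knows their own contacts and nobody is trusted with the whole graph. The usual way to cluster such a network under edge differential privacy (DP) is for every user to flip the bits of its adjacency list at random and publish the result. This takes a single round of communication, but it adds noise of spectral norm about $\sqrt n/\veps$. Its consistency guarantee accordingly needs average degree above $\sqrt n$ \citep{hehir}.

For tabular data, much of the cost of local randomization disappears when the reports are anonymized \citep{cheu19,fmt}. \citet{koskela} sought the same gain for spectral clustering by permuting the vertices of the perturbed graph. Their amplification theorem is incorrect, as we show in Proposition~\ref{prop:false}. The question behind it remains: \emph{how much can shuffling improve one-shot private spectral clustering?} We answer it for protocols that may send arbitrary messages through the shuffler.

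\textbf{Related Work.} We use the robust shuffle model of \citet{balcer}, in which privacy must hold when some users are absent. Some such requirement is needed for the question to have content. Without it, one round of shuffling can simulate any trusted curator \citep{bitansky}.

Our upper bound is assembled from known ideas. \citet{imola} shuffle paths of length two, called wedges, to count triangles and four-cycles. \citet{ghazi} use Poisson decoy messages for counting. In the central model, \citet{fan} obtain spectral error $\tilde O((nD)^{1/4}/\sqrt\veps)$ by releasing a noisy $\bA^2$ and then querying $\bA$ on its leading eigenspace. Our mechanism is a one-round distributed version of their estimator. A second, more adaptive algorithm in their Theorem~2 has error $\tilde O(n^{3/10})$ at $D=n^{1/3}$ and constant $\veps$. Thus our lower bound is false for a trusted curator.

We know of no earlier lower bound for graph clustering that is specific to the shuffle model. Existing bounds for robust protocols go through pan-privacy \citep{balcer,cheuullman}. That reduction forgets that the protocol is non-interactive, and interaction makes our hard instances easy (Proposition~\ref{prop:power}). From those papers we borrow the idea of padding the input with users who only supply noise. Bounding the information about one coordinate at a time is standard in local privacy \citep{duchi}. Graphs add the difficulty that each edge is an input of two users, which \citet{eden} faced for triangle counting in the local model.

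\textbf{Our Contributions.} Write $\tau=(nD)^{1/4}/\sqrt\veps$.
\begin{enumerate}[leftmargin=*,itemsep=2pt,topsep=2pt]
\item \textbf{A lower bound for all one-round protocols.} Every robust protocol has spectral error $\Omega(\min\{D,\tau\})$, and fails to cluster a block model whose eigengap is of that order. For larger gaps $\Delta$, up to order $\min\{D,\sqrt n/\veps\}$, its eigenspace error is $\Omega(\tau^2/\Delta^2)$ (Theorem~\ref{thm:lower}).
\item \textbf{A matching mechanism.} Shuffling edges, wedges and decoys attains these bounds up to logarithmic factors, in polynomial time and with no random model for the graph (Theorem~\ref{thm:upper}).
\item \textbf{The number of rounds.} If each of $r$ rounds uses fresh coins and stays private when a $1/(3r)$ fraction of users take part, then degree $n^{\Omega(1/r)}$ is necessary. A local power iteration matches the resulting round complexity up to a constant factor (Section~\ref{sec:rounds}).
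\end{enumerate}
Table~\ref{tab} compares the models. Proofs not given in the text are in the Appendix.

\section{Problem Statement \& Preliminaries}

Let $G$ be a simple graph on $[n]$ with adjacency matrix $\bA$, eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and eigengaps $\Delta_k=\lambda_k-\lambda_{k+1}$. The columns of $\bU\in\mathbb R^{n\times k}$ are its top $k$ eigenvectors, and $\dist(\bU,\widehat\bU)=\|\bU\bU^\top-\widehat\bU\widehat\bU^\top\|_2$. The \emph{error rate} of a clustering is the fraction of misclassified vertices under the best matching of labels.

Two laws $K_0,K_1$ are \emph{$(\veps,\delta)$-close} if $K_x(E)\le e^\veps K_{1-x}(E)+\delta$ for all events $E$ and $x\in\{0,1\}$. A randomized function of $G$ is \emph{$(\veps,\delta)$-edge DP} if its laws on any two graphs that differ in one edge are $(\veps,\delta)$-close.

\begin{definition}[Robust shuffle protocol]\label{def:robust}
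User $v$ holds the row $a_v$ of $\bA$ and independent coins $\omega_v$. It sends a finite multiset $R_v=R_v(a_v;\omega_v)$ of messages from a countable alphabet. The analyzer sees only the multiset union $W=\sum_vR_v$. The protocol is \emph{$(\veps,\delta,\gamma)$-robust} if $\sum_{v\in H}R_v$ is $(\veps,\delta)$-edge DP for every set $H$ of at least $\gamma n$ users.
\end{definition}

In particular, an edge stays protected if one of its endpoints drops out. Accuracy is measured when everyone takes part. Public randomness is allowed if privacy holds for each of its values. Our lower bounds use only that $+$ is commutative and associative, so they also cover secure aggregation in any countable abelian group. A protocol is \emph{local} if each $R_v$ is $(\veps,\delta)$-edge DP on its own. Its messages may carry the sender's name.

Throughout, $n$ is sufficiently large, $0<\veps\le1$, $0<\delta\le n^{-2}$ and $L=\log(n/\delta)$. The parameter $\gamma\in(0,1)$ is fixed, for example $\gamma=0.99$, and the positive constants $C,c$ depend only on $\gamma$. In Section~\ref{sec:rounds}, $\gamma$ varies and the constants are absolute.

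\section{General Framework}

\textbf{Error Analysis.} Given a partition into $k$ clusters, let $\bar\bU$ be $\bU$ with each row replaced by the mean of its cluster. Let $\Delta_\star$ be the least distance between two such means, and let $r_\star$ be the largest root-mean-square radius of a cluster. The following standard lemma turns matrix error into clustering error.

\begin{lemma}\label{lem:framework}
If $\widehat\bU$ holds the top $k$ eigenvectors of a symmetric matrix $\widehat\bA$, then $\dist(\bU,\widehat\bU)\le2\|\widehat\bA-\bA\|_2/\Delta_k$. For any $\widehat\bU$ with orthonormal columns, optimal $k$-means on its rows has error rate at most
\[
\frac{32\,r_\star^2}{\Delta_\star^2}+\frac{64\,k\,\dist(\bU,\widehat\bU)^2}{n\Delta_\star^2},
\]
provided this is less than the relative size of the smallest cluster.
\end{lemma}

\textbf{Hard Instances.} All our lower bounds use one family of random graphs.

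\begin{definition}[Planted model]\label{def:planted}
Let $m$ be the largest even integer not exceeding $\min\{1-\gamma,1/2\}\,n$. Split $[n]$ into a set $V$ of $m$ \emph{active} vertices and a set $B$ of \emph{bystanders}. Let $d\le m/3$ and $0<\lambda\le d/2$, and put $p=d/m$ and $\theta=\lambda/m$. The labels $\sigma_v$, $v\in V$, are independent and uniform on $\{-h_v,h_v\}$, where $h_v\in(0,1]$. Given the labels, each pair $uv$ in $V$ is an edge independently with probability $p+\theta\sigma_u\sigma_v$. No edge joins $V$ to $B$. The graph on $B$ is arbitrary and independent of the rest.
\end{definition}

We take $h_v=1$ unless stated otherwise. If the graph on $B$ is Erd\H os--R\'enyi with edge probability $d/|B|$, we obtain a stochastic block model (SBM) that we call the \emph{three-block model}.

\section{Wedge Shuffling Mechanism}

We first explain why a new mechanism is needed. The matrix shuffling mechanism of \citet{koskela} flips each pair with probability $\mu=1/(e^{\veps_0}+1)$ and permutes the vertices at random. Their Theorem~4.1 asserts that its privacy parameter tends to zero with $n$.

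\begin{proposition}\label{prop:false}
Fix $\veps_0>0$. If matrix shuffling is $(\veps_n,o(1))$-edge DP, then $\veps_n\ge\veps_0-o(1)$.
\end{proposition}
\begin{proof}
Let $G=K_{2,n-2}$, and let $G'$ be $G$ with its two hubs joined. With probability $1-o(1)$, the hubs have degree $(1-\mu+o(1))n$ after flipping and all other vertices have degree $(\mu+o(1))n$. The event that the two vertices of largest degree are adjacent is unaffected by the permutation. It has probability $\mu+o(1)$ under $G$ and $1-\mu+o(1)$ under $G'$.
\end{proof}

This is re-identification in the style of \citet{backstrom}. A shuffler is useful for a different reason: a user can report that two vertices have a common neighbor without revealing who that neighbor is.

\begin{definition}[Wedge shuffling]
Fix a degree bound $1\le D\le n$. Put $\nu_1=C_0L/\veps^2$, $\nu_2=D\nu_1$ and $\zeta=C_1\sqrt L\,\tau^2$, where $C_0$ and then $C_1$ are large constants. User $v$ keeps the set $\mathcal N_v$ of its first $D$ neighbors, or all of them if it has fewer, and sends
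\begin{itemize}[itemsep=0pt,topsep=2pt]
\item the message $(1,\{v,w\})$ for each $w\in\mathcal N_v$ with $w>v$;
\item the message $(2,\{u,w\})$ for each pair $\{u,w\}\subseteq\mathcal N_v$;
\item an independent $\Poi(\nu_l/n)$ number of decoys $(l,e)$, for each $l\in\{1,2\}$ and each pair $e\subseteq[n]$.
\end{itemize}
The analyzer counts the messages $(l,e)$ and subtracts $\nu_l$. This gives symmetric matrices $\widetilde\bA$ (for $l=1$) and $\widetilde\bM$ (for $l=2$) with zero diagonal. It outputs $\widehat\bA=\Pi\widetilde\bA\Pi$, where $\Pi$ projects onto the eigenvectors of $\widetilde\bM$ with eigenvalue above $2\zeta$.
\end{definition}

\begin{theorem}[Accuracy of wedge shuffling]\label{thm:upper}
Wedge shuffling is $(\veps,\delta,\gamma)$-robust on all graphs. If $G$ has maximum degree at most $D$, then with probability at least $1-1/n$:
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
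\item $\|\widehat\bA-\bA\|_2\le C(L^{1/4}\tau+L/\veps)$.
\item If $\lambda_k-\max_{i>k}|\lambda_i|\ge\Delta>0$, the top $k$ eigenvectors $\widehat\bU$ of $\widetilde\bM$ satisfy $\dist(\bU,\widehat\bU)\le C\sqrt L\,\tau^2/\Delta^2$.
\end{enumerate}
\end{theorem}

If $\tau\le D$, then $1/\veps=\tau^2/\sqrt{nD}\le\tau$, so the error in (a) is $O(L\tau)$. Otherwise the zero matrix has error at most $D$. By Lemma~\ref{lem:framework}, an eigengap that exceeds $\tau$ by a large logarithmic factor suffices to cluster a well-separated embedding.

For example, take an SBM with a fixed number of blocks of linear size, whose edge probabilities are $d/n$ times a fixed positive definite matrix. For $d\ge\log n$ it has, with high probability, $D=O(d)$, $\Delta_k=\Theta(d)$, $\Delta_\star^2=\Theta(1/n)$ and $r_\star=o(\Delta_\star)$ \citep{lei}. At fixed $\veps$ and $\delta=n^{-2}$, the error rate therefore tends to zero once $d\gg(n\log n)^{1/3}$.

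\section{Lower Bounds for One Round}

The central step is to bound how much the shuffled output can depend on one label.

\begin{lemma}[Influence of one label]\label{lem:influence}
Run an $(\veps,\delta,\gamma)$-robust protocol on the planted model. Let $j\in V$, and let $f\in[-1,1]$ be any function of $W$ and the labels $(\sigma_v)_{v\ne j}$. Let $g(t)$ be the expectation of $f$ when $\sigma_j$ is set to $t\in[-1,1]$. Then
\[
|g'(t)|\le\Gamma:=C\left(\frac{\veps\lambda}{\sqrt m}+\frac{\veps\lambda^2}{\sqrt{md}}+\lambda\delta\right).
\]
For a local protocol, the bound holds without the middle term, and also when $B$ is empty.
\end{lemma}

Raising $t$ adds edges from $j$ to one community and removes edges to the other. We write the effect of each edge $jv$ as a likelihood ratio of size $1+O(\veps)$, computed against the messages of the bystanders alone. These ratios are multiplied by the labels $\sigma_v$ and summed. They cancel unless the ratio for $v$, a bounded function of the list $a_v$, is correlated with $\sigma_v$. In one round this function is chosen with no knowledge of the labels, which limits the correlation to $O(\veps\lambda/\sqrt{md})$. That correlation gives the middle term.

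\begin{theorem}[Community recovery]\label{thm:overlap}
In the planted model, every estimate $\hat\sigma\in\{\pm1\}^V$ computed by an $(\veps,\delta,\gamma)$-robust protocol satisfies $\E\langle\hat\sigma,\sigma\rangle^2/m^2\le\Gamma+1/m$. Its expected error rate on $V$ is thus at least $\frac12-\frac12\sqrt{\Gamma+1/m}$.
\end{theorem}

Take $\lambda=d/2$. If $d=o((n/\veps^2)^{1/3})$, then $\Gamma\to0$, so no protocol separates the two active communities better than a random guess. Non-private spectral clustering succeeds on the three-block model already for $d\ge\log n$ \citep{lei}. Other choices of parameters give our main result.

\begin{theorem}[Optimality of wedge shuffling]\label{thm:lower}
Let $C\log n\le D\le n$. The following hold for every $(\veps,\delta,\gamma)$-robust protocol.
\begin{enumerate}[label=(\alph*),itemsep=2pt,topsep=2pt]
\item There is a three-block model that with probability $1-o(1)$ has maximum degree at most $D$ and $\Delta_3\ge c\min\{D,\tau\}$, and on whose two active blocks the protocol has expected error rate at least $0.4$.
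\item If the protocol outputs a matrix $\widehat\bA$, then on some graph of maximum degree at most $D$, with probability at least $1/2$,
\[
\|\widehat\bA-\bA\|_2\ge c\min\bigl\{D,\ (nD)^{1/4}/\sqrt\veps\bigr\}.
\]
\item Let $\tau\le\Delta\le c\min\{D,\sqrt n/\veps\}$ and $k=2$. If the protocol outputs $\widehat\bU$, then on some graph of maximum degree at most $D$ with $\lambda_2-\max_{i>2}|\lambda_i|\ge\Delta$, we have $\dist(\bU,\widehat\bU)\ge c\,\tau^2/\Delta^2$ with probability at least $1/2$.
\end{enumerate}
For local protocols, (a) and (b) hold with $\sqrt n/\veps$ in place of $\tau$.
\end{theorem}

\section{The Number of Rounds}\label{sec:rounds}

An \emph{$r$-round protocol} runs $r$ one-round protocols in sequence, each with fresh coins. Round $i$ is chosen as a function of the earlier outputs $T_{i-1}=(W_1,\dots,W_{i-1})$. We call the protocol $(\veps,\delta,\gamma)$-robust if round $i$ is $(\veps_i,\delta_i,\gamma)$-robust for every value of $T_{i-1}$, for fixed numbers with $\sum\veps_i\le\veps$ and $\sum\delta_i\le\delta$. This excludes users who keep secret keys between rounds. With an honest majority, such users can simulate a curator in two rounds \citep{beimel}.

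\begin{theorem}[Round lower bound]\label{thm:rounds}
Let $1\le r\le\log n$, $\gamma=1/(3r)$ and $\lambda\ge1$, and allow any $\veps>0$. In the planted model, every estimate $\hat\sigma\in\{\pm1\}^V$ computed by an $(\veps,\delta,\gamma)$-robust $r$-round protocol satisfies
\[
\E\langle\hat\sigma,\sigma\rangle^2/m^2\le(Ce^\veps\lambda)^{2r+1}\bigl(m^{-1/3}+\delta\bigr).
\]
\end{theorem}

A layered version of the noisy power method \citep{hardt} gives the converse.

\begin{proposition}\label{prop:power}
Let $\lambda=d/2$, $d\ge\log^7n$ and $\gamma\le1/2$. There is a $(1,0,\gamma)$-robust protocol with $O(\log n/\log d)$ local rounds that recovers $\sigma$ up to sign with probability $1-o(1)$.
\end{proposition}

For these instances and $\veps=1$, the round complexity in the model of Theorem~\ref{thm:rounds} is therefore $\Theta(\log n/\log d)$.

\begin{table}[h]
\centering
\caption{Optimal guarantees, up to logarithmic factors. The last row refers to the three-block model with $\lambda=d/2$ and $\veps=1$. The local upper bounds are those of randomized response. The last column assumes $\gamma=1/(3r)$.}
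\label{tab}
\begin{tabular}{@{}lccc@{}}
\toprule
&\textbf{Local, one round}&\textbf{Shuffle, one round}&\textbf{Shuffle, $r$ rounds}\\
\midrule
Spectral error&$\min\{D,\sqrt n/\veps\}$&$\min\{D,(nD)^{1/4}/\sqrt\veps\}$&not determined\\
Degree threshold&$n^{1/2}$&$n^{1/3}$&$n^{\Theta(1/r)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Future Work}

One round of shuffling improves private spectral clustering by a polynomial factor. In the worst case, and up to logarithms, noisy counts of edges and wedges already give the whole improvement.

Three limitations remain. First, our shuffle lower bounds use a block of bystanders, so they do not settle the SBM with only two blocks. Second, wedge shuffling sends $O(nDL/\veps^2)$ messages per user in expectation, and we have not tried to minimize this. Third, for $r\ge2$ we assume stronger robustness and determine the exponent only up to a constant factor. Since a round can multiply a public vector by $\bA^2$, we conjecture that the threshold is $n^{1/(2r+1)}$.

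\appendix

\section{Additional Preliminaries}

We write $x=y\pm z$ for $|x-y|\le z$. In the proofs of Lemma~\ref{lem:influence} and Theorem~\ref{thm:rounds}, we fix the public randomness, the analyzer's coins and the graph on $B$. The bounds then hold on average over these as well.

We use two results of \citet{lei}.
\begin{itemize}[itemsep=2pt,topsep=2pt]
\item \emph{Their Theorem 5.2.} If edges are independent with probabilities at most $d'/n$, where $d'\ge\log n$, then $\|\bA-\E\bA\|_2\le C\sqrt{d'}$ with probability at least $1-1/n$.
\item \emph{Their Lemma 5.3.} Suppose that the rows of $\mathbf X\in\mathbb R^{n\times k}$ take $k$ values at mutual distance at least $\Delta_\star$. Then optimal $k$-means on $\widehat\bU$ misclassifies at most $16\|\widehat\bU-\mathbf X\|_F^2/\Delta_\star^2$ rows, provided this is less than the size of every class.
\end{itemize}

\begin{lemma}[Clipped likelihood ratio]\label{lem:clip}
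If $K_0,K_1$ are $(\veps,\delta)$-close laws on a countable set, there is a function $\psi$ with $e^{-\veps}\le1+\psi\le e^\veps$ and $\|K_1-(1+\psi)K_0\|_1\le2\delta$.
\end{lemma}
\begin{proof}
Let $1+\psi$ be $K_1/K_0$ clipped to $[e^{-\veps},e^\veps]$, with $\psi=0$ where $K_0=0$. The error is $\sum(K_1-e^\veps K_0)_++\sum(e^{-\veps}K_0-K_1)_+\le2\delta$.
\end{proof}

\begin{lemma}[Shared edges]\label{lem:two}
Suppose that the edges of a graph are independent, and that $X_v$ is a centered function of the edges at $v$. Then $\E(\sum_vX_v)^2\le2\sum_v\E X_v^2$.
\end{lemma}
\begin{proof}
Expand each $X_v$ in the orthonormal product basis, which is indexed by sets of pairs. The empty set does not appear. A nonempty set appears in $X_v$ only if all its pairs contain $v$, and this holds for at most two $v$. Apply $(x+y)^2\le2x^2+2y^2$ to each coefficient.
\end{proof}

\section{Proof of Lemma~\ref{lem:framework}}

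The first claim is the Davis--Kahan theorem. For the second, Procrustes alignment gives an orthogonal $\mathbf O$ with $\|\widehat\bU-\bU\mathbf O\|_F^2\le2k\dist(\bU,\widehat\bU)^2$. Since $\|\bU-\bar\bU\|_F^2\le nr_\star^2$, we get
\[
\|\widehat\bU-\bar\bU\mathbf O\|_F^2\le4k\dist(\bU,\widehat\bU)^2+2nr_\star^2.
\]
Apply Lemma~5.3 of \citet{lei} with $\mathbf X=\bar\bU\mathbf O$.\qed

\section{Proof of Theorem~\ref{thm:upper}}

\textbf{Privacy.} Put $\veps'=\veps/8$ and $\delta'=\delta/(8e)$. Let $X$ have $s\le n$ independent $\Poi(\nu)$ coordinates, where $\nu\ge\gamma C_0sL/\veps^2$. We claim that the laws of $X$ and $X+\one$ are $(\veps',\delta')$-close.

The ratio of their mass functions at $x$ is $\prod_i(1+y_i)$, where $y_i=x_i/\nu-1$. Under either law, Poisson tail bounds give, with probability at least $1-\delta'$,
\[
\Bigl|\sum_iy_i\Bigr|\le C\sqrt{sL/\nu},\qquad\max_i|y_i|\le C\sqrt{L/\nu}\le\tfrac12.
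\]
On this event the logarithm of the ratio is at most $|\sum y_i|+\sum y_i^2\le\veps'$ in absolute value, if $C_0$ is large. This proves the claim.

The output of a set $H$ is a deterministic histogram plus independent $\Poi(\nu_l|H|/n)$ noise. Changing an edge alters $\mathcal N_v$ at each endpoint by at most one deletion followed by at most one insertion. Each of these four steps shifts at most one count of type 1 and at most $D$ counts of type 2, all by one in the same direction. So at most eight applications of the claim connect the two laws, and they are $(\veps,\delta)$-close.

\textbf{Noise matrices.} Let $\bN$ be symmetric with zero diagonal and independent $\Poi(\nu)-\nu$ entries above it, where $\nu\ge C_0\log n$. For a fixed orthogonal projection $\Pi$ of rank $q$, we claim that
\begin{equation}\label{eq:noise}
\|\Pi\bN\Pi\|_2\le C\sqrt{\nu(q+\log n)}\quad\text{with probability at least }1-n^{-2}.
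\end{equation}
Truncate the entries from above at $\nu$ to get $\bN'$. Then $\Pr(\bN'\ne\bN)\le n^2e^{-\nu/3}$, and $\|\E\bN'\|_2\le n\sqrt\nu e^{-\nu/6}\le\sqrt\nu$ by Cauchy--Schwarz. The entries of $\bN'$ have tails at most $2e^{-t^2/(3\nu)}$ for all $t\ge0$. Hence $x^\top(\bN'-\E\bN')x$ is $C\sqrt\nu$-subgaussian for each unit vector $x$. A union bound over a $1/4$-net of the unit sphere in the range of $\Pi$, of size at most $9^q$, gives \eqref{eq:noise}.

\textbf{Accuracy.} If the maximum degree is at most $D$, then $\widetilde\bA=\bA+\bN_1$ and $\widetilde\bM=\bA^2-\operatorname{diag}(\bA^2)+\bN_2$, where $\bN_1$ and $\bN_2$ are independent noise matrices. By \eqref{eq:noise} with $q=n$,
\[
\|\widetilde\bM-\bA^2\|_2\le D+C\sqrt{\nu_2n}\le\zeta.
\]
Under the hypothesis of (b), $\bU$ spans the top $k$ eigenvectors of $\bA^2$, with eigengap at least $\Delta^2$. Davis--Kahan now gives (b).

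For (a), a unit vector $x$ in the kernel of $\Pi$ has $\|\bA x\|^2\le x^\top\widetilde\bM x+\zeta\le3\zeta$. Thus $\|\bA-\Pi\bA\Pi\|_2\le2\sqrt{3\zeta}$. By Weyl's inequality, $\bA^2$ has at least $q=\operatorname{rank}\Pi$ eigenvalues above $\zeta$, so $q\le\operatorname{tr}(\bA^2)/\zeta\le nD/\zeta$. Since $\Pi$ is independent of $\bN_1$, \eqref{eq:noise} gives
\[
\|\Pi\bN_1\Pi\|_2\le C\sqrt{\nu_1nD/\zeta}+C\sqrt{\nu_1\log n}\le C(L^{1/4}\tau+L/\veps).
\]
Adding the two bounds proves (a).\qed

\section{Proof of Lemma~\ref{lem:influence}}\label{app:influence}

Let $Z=\sum_{u\in B}R_u$. It is independent of the labels, of the edges in $V$ and of the coins of $V$. Sums over $v$ range over $V\setminus\{j\}$. We suppress the dependence of $f$ on the labels.

\textbf{Step 1: Differentiating.} Fix $v$. Let $R_j^x$ be the output of $j$ when its bit for $v$ is set to $x$, and let $R_v^y$ be the output of $v$ when its bit for $j$ is set to $y$. Put
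\[
X=\sum_{w\in V\setminus\{j,v\}}R_w,\qquad f_v^{xy}=f(Z+R_j^x+R_v^y+X).
\]
The parameter $t$ enters only through the probabilities $p_v=p+\theta t\sigma_v$ of the edges $jv$. By the product rule (Russo's formula),
\begin{equation}\label{eq:russo}
g'(t)=\theta\sum_v\E\bigl[\sigma_v(f_v^{11}-f_v^{00})\bigr].
\end{equation}

\textbf{Step 2: The effect of one edge.} Condition on the labels and on all edges except $jv$. Then $Z,\omega_j,\omega_v,X$ are independent. We change the two endpoints one at a time.

By robustness with $H=B\cup\{v\}$, the laws of $Z+R_v^0$ and $Z+R_v^1$ are $(\veps,\delta)$-close. Let $\psi'$ be the function from Lemma~\ref{lem:clip}, and put $\phi_v(z)=\psi'(z+R_v^0)$. Then
\begin{equation}\label{eq:first}
\E f_v^{11}=\E\bigl[(1+\phi_v(Z))f_v^{10}\bigr]\pm2\delta.
\end{equation}
Apart from $z$, the value $\phi_v(z)$ depends only on $\omega_v$ and on the bits $A_{vw}$ with $w\in V\setminus\{j,v\}$.

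Likewise, the laws $K_0,K_1$ of $Z+R_j^0$ and $Z+R_j^1$ are $(\veps,\delta)$-close. Let $\psi$ be their function from Lemma~\ref{lem:clip}, and put $\alpha_v=\psi(Z+R_j^0)$. Let $\pi(\cdot\mid y)$ be the law of $Z$ given $Z+R_j^1=y$, or the law of $Z$ if $K_1(y)=0$. Using fresh randomness, draw $Z_v\sim\pi(\cdot\mid Z+R_j^0)$. For every bounded function $F$,
\begin{equation}\label{eq:transfer}
\begin{aligned}
\E F(Z,Z+R_j^1)&=\sum_yK_1(y)\sum_z\pi(z\mid y)F(z,y)\\
&=\E\bigl[(1+\alpha_v)F(Z_v,Z+R_j^0)\bigr]\pm2\delta\|F\|_\infty.
\end{aligned}
\end{equation}
Condition also on $\omega_v$ and $X$, and apply \eqref{eq:transfer} to $F(z,y)=(1+\phi_v(z))f(y+R_v^0+X)$. Together with \eqref{eq:first}, this gives
\[
\E[f_v^{11}-f_v^{00}]=\E[\Psi_vf_v^{00}]\pm8\delta,\qquad\Psi_v:=\alpha_v+(1+\alpha_v)\phi_v(Z_v).
\]
Here $|\alpha_v|$ and $|\phi_v|$ are at most $e^\veps-1\le2\veps$.

\textbf{Step 3: A common test function.} Remove the conditioning and define
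\[
\xi_v=\frac{\sigma_v(1-A_{jv})}{1-p_v}.
\]
Since $p_v\le1/2$, we have $|\xi_v|\le2$. Given the labels, $\Psi_vf_v^{00}$ is independent of $A_{jv}$. Also $f_v^{00}=f(W)$ when $A_{jv}=0$. Hence $\E[\sigma_v\Psi_vf_v^{00}]=\E[\xi_v\Psi_vf(W)]$, and \eqref{eq:russo} yields
\begin{equation}\label{eq:score}
|g'(t)|\le\theta\,\E\Bigl|\sum_v\xi_v\Psi_v\Bigr|+8\lambda\delta.
\end{equation}

\textbf{Step 4: Cancellation.} For fixed $z$ and $\omega_v$, view $\phi_v(z)$ as a function of the bits $A_{vw}$, $w\in V\setminus\{j,v\}$. Let $\bar\phi_v(z)$ be its mean when these bits are independent with mean $p$. Let $\mu_v(z)$ be its mean under their true law given the labels. Then $\sum_v\xi_v\Psi_v=S_1+S_2+S_3$, where
\begin{align*}
S_1&=\sum_v\xi_v\bigl(\alpha_v+(1+\alpha_v)\bar\phi_v(Z_v)\bigr),\\
S_2&=\sum_v\xi_v(1+\alpha_v)\bigl(\phi_v(Z_v)-\mu_v(Z_v)\bigr),\\
S_3&=\sum_v\xi_v(1+\alpha_v)\bigl(\mu_v(Z_v)-\bar\phi_v(Z_v)\bigr).
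\end{align*}
Let $\mathcal F$ be generated by $a_j$, $Z$, the coins of $V$ and all the $Z_v$. Given $a_j$, it is independent of the labels and of the edges not at $j$.

\emph{The sum $S_1$.} The coefficients of the $\xi_v$ are $\mathcal F$-measurable and at most $C\veps$ in absolute value. The pairs $(\sigma_v,A_{jv})$ are independent, so the $\xi_v$ are independent given $\mathcal F$. They are also centered given $\mathcal F$, because $\xi_v=0$ when $A_{jv}=1$ and $\E\xi_v=\E\sigma_v=0$. Thus $\E|S_1|\le C\veps\sqrt m$.

\emph{The sum $S_2$.} Given $\mathcal F$ and the labels, the edges not at $j$ are independent. The $v$th term is a centered function of those at $v$, bounded by $C\veps$. Lemma~\ref{lem:two} gives $\E|S_2|\le C\veps\sqrt m$.

\emph{The sum $S_3$.} Apply \eqref{eq:transfer} from right to left with $F(z,y)=|\mu_v(z)-\bar\phi_v(z)|$, conditioning also on $\omega_v$. This gives
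\[
\E|S_3|\le2\sum_v\E\bigl|\mu_v(Z)-\bar\phi_v(Z)\bigr|+Cm\delta.
\]
The pair $(Z,\omega_v)$ is independent of the labels, so we may fix it. Expand $\phi_v(Z)=\sum_I\hat\phi(I)\chi_I$ over $I\subseteq V\setminus\{j,v\}$, where
\[
\chi_I=\prod_{w\in I}\frac{A_{vw}-p}{\sqrt{p(1-p)}}.
\]
Then $\hat\phi(\emptyset)=\bar\phi_v(Z)$, and $\sum_I\hat\phi(I)^2\le4\veps^2$ by Parseval's identity. With $\rho=\theta/\sqrt{p(1-p)}\le1$,
\[
\mu_v(Z)-\bar\phi_v(Z)=\sum_{I\ne\emptyset}\hat\phi(I)\,(\rho\sigma_v)^{|I|}\prod_{w\in I}\sigma_w.
\]
The labels are independent and symmetric, so these terms are orthogonal. The second moment is therefore at most $4\veps^2\rho^2$. Since $\rho\le2\lambda/\sqrt{md}$, we get $\E|S_3|\le Cm(\veps\lambda/\sqrt{md}+\delta)$.

Substituting the three bounds into \eqref{eq:score} proves the lemma for robust protocols.

\textbf{Local protocols.} Run Steps 1--3 with $Z$ empty, and with the messages of any bystanders included in $X$. The argument for $S_1$ gives $\E|\sum_v\xi_v\alpha_v|\le C\veps\sqrt m$. Now condition on everything except $(\omega_v)_{v\in V\setminus\{j\}}$. The variables $\phi_v=\psi'(R_v^0)$ are independent, and Lemma~\ref{lem:clip} shows that their means are at most $2\delta$ in absolute value. So $\E|\sum_v\xi_v(1+\alpha_v)\phi_v|\le C(\veps\sqrt m+m\delta)$, and \eqref{eq:score} gives the claim.\qed

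\section{Proof of Theorem~\ref{thm:overlap}}

We prove a slightly more general bound. Let $s_v=\operatorname{sign}(\sigma_v)$, and let $V'\subseteq V$ be a set on which $h_v=h$. Let $x\in\{\pm1\}^{V'}$ be computed from $W$. For distinct $j,l\in V'$, Lemma~\ref{lem:influence} with $f=x_jx_ls_l$ gives $\E[s_jf]=\frac12(g(h)-g(-h))\le h\Gamma$. Summing over $j$ and $l$,
\begin{equation}\label{eq:overlap}
\E\Bigl(\frac1{|V'|}\sum_{v\in V'}x_vs_v\Bigr)^2\le h\Gamma+\frac1{|V'|}.
\end{equation}
Take $V'=V$ and $h=1$. The error rate equals $\frac12(1-|\langle\hat\sigma,\sigma\rangle|/m)$, so the second claim follows by Cauchy--Schwarz.\qed

\section{Proof of Theorem~\ref{thm:lower}}

Take $d=c_1D$ for a small constant $c_1$. By the assumption on $D$, we may suppose that $\log n\le d\le m/3$. Let $\bP$ be the block-diagonal matrix equal to $p\one\one^\top+\theta\sigma\sigma^\top$ on $V$ and to the constant edge probability on $B$. It differs from $\E[\bA\mid\sigma]$ only on the diagonal. By Chernoff's bound and Theorem~5.2 of \citet{lei}, with probability $1-o(1)$,
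\begin{equation}\label{eq:good}
G\text{ has maximum degree at most }D,\qquad\|\bA-\bP\|_2\le C\sqrt d.
\end{equation}

\textbf{Part (a).} Use the three-block model with $\lambda=c_2\min\{d,(md)^{1/4}/\sqrt\veps\}$. Then $\Gamma\le C(c_2+c_2^2+1/n)$. Choose $c_2$ so that $\Gamma+1/m\le0.04$. Theorem~\ref{thm:overlap} gives expected error rate at least $0.4$.

Next, $\lambda/\sqrt d\ge c_2\min\{\sqrt d,(m/d)^{1/4}\}$. Choosing $c_1$ small after $c_2$ makes the bound in \eqref{eq:good} at most $\lambda/8$. The matrix $\bP$ has rank three, and its $B$ block has eigenvalue $d$. Its $V$ block dominates $\theta(\one\one^\top+\sigma\sigma^\top)$ in the semidefinite order. Hence $\lambda_3(\bP)\ge\lambda(1-|\langle\one,\sigma\rangle|/m)$. By Weyl's inequality, $\Delta_3\ge\lambda/2\ge c\min\{D,\tau\}$ with probability $1-o(1)$.

\textbf{Part (b).} Use the same model. Let $\hat\sigma$ maximize $x^\top(\widehat\bA_{VV}-p\one\one^\top)x$ over sign vectors $x$. If \eqref{eq:good} holds and $\|\widehat\bA-\bA\|_2\le\lambda/8$, then this matrix is within $\lambda/4$ of $\theta\sigma\sigma^\top$. Therefore
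\[
\theta\langle\hat\sigma,\sigma\rangle^2\ge\theta m^2-2m\cdot\lambda/4=\theta m^2/2.
\]
By Theorem~\ref{thm:overlap} and Markov's inequality, this has probability at most $0.08$. So on some graph satisfying \eqref{eq:good}, the error exceeds $\lambda/8$ with probability at least $1/2$.

For local protocols, repeat both parts with $\lambda=c_2\min\{d,\sqrt m/\veps\}$ and the local form of $\Gamma$.

\textbf{Part (c).} Put no edges on $B$, and take $\lambda=8\Delta$, which is at most $d/2$ if $c$ is small. Split $V$ into halves $V_1,V_2$. Set $h_v=1$ on $V_2$ and $h_v=h:=c_3\tau^2/\Delta^2$ on $V_1$. Since $\lambda\ge\tau\ge\sqrt d$, the first term of $\Gamma$ is at most the second, and $\Gamma\le C\Delta^2/\tau^2$. Choose $c_3\le1$ so that $h\Gamma+2/m\le0.03$.

The hypothesis $\Delta\le c\sqrt n/\veps$ is equivalent to $\sqrt D/\Delta\le c\,\tau^2/\Delta^2$. Choosing $c$ small after $c_3$ therefore makes $\sqrt d/\lambda$ an arbitrarily small multiple of $h$. Note also that $1/\sqrt m\le\sqrt d/\lambda$.

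With probability at least $0.98$, both \eqref{eq:good} and $|\langle\one,\sigma\rangle|\le10\sqrt m$ hold. Call this event $\mathcal E$. Since $m/2\le\|\sigma\|^2\le m$, on $\mathcal E$ the matrix $\bP$ has rank two and $\lambda_2(\bP)\ge\theta(m/2-10\sqrt m)\ge\lambda/3$. By Weyl's inequality, $\lambda_2-\max_{i>2}|\lambda_i|\ge\Delta$. The vectors $\one$ and $\sigma$, extended by zero to $B$, span the range of $\bP$ and have cosine $O(1/\sqrt m)$. So Davis--Kahan gives
\[
\Bigl\|\bU\bU^\top-\frac{\one\one^\top}m-\frac{\sigma\sigma^\top}{\|\sigma\|^2}\Bigr\|_2\le\frac{C\sqrt d}\lambda+\frac C{\sqrt m}\le\frac h{20}.
\]

Let $\bM$ be the $V_1\times V_2$ block of $\widehat\bU\widehat\bU^\top-\one\one^\top/m$, and let the sign vectors $x,y$ maximize $x^\top\bM y$. Write $s^{(1)},s^{(2)}$ for the signs of the labels on the two halves. If $\mathcal E$ holds and $\dist(\bU,\widehat\bU)\le h/20$, then $\bM$ is within $h/10$ of $h\,s^{(1)}s^{(2)\top}/\|\sigma\|^2$. Comparing $(x,y)$ with $(s^{(1)},s^{(2)})$ gives
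\[
\langle x,s^{(1)}\rangle\langle y,s^{(2)}\rangle\ge m^2/4-m\|\sigma\|^2/10\ge0.15\,m^2.
\]
Hence $|\langle x,s^{(1)}\rangle|\ge0.6|V_1|$. By \eqref{eq:overlap} with $V'=V_1$, this has probability at most $0.1$. So on some graph occurring in $\mathcal E$, the distance exceeds $h/20$ with probability at least $1/2$.\qed

\section{Proof of Theorem~\ref{thm:rounds}}

We remove one round at a time, at the price of revealing some vertices to the analyzer. Revealing variables to control correlations is a familiar device \citep{montanari}.

\textbf{Setup.} Choose disjoint groups $B_1,\dots,B_r\subseteq B$, each of size at least $\gamma n$. For $S\subseteq V$, an \emph{$S$-model} is a random graph on $V$ of the following form. The labels outside $S$ are independent uniform signs, and edges are independent given the labels. A pair $uv$ has probability
\begin{itemize}[itemsep=0pt,topsep=2pt]
\item $p+\theta\sigma_u\sigma_v$, if $u,v\notin S$;
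\item $q_{uv}+\theta_{uv}\sigma_v$, for some constants with $|\theta_{uv}|\le\theta$, if $u\in S$ and $v\notin S$;
\item some constant, if $u,v\in S$.
\end{itemize}
Write $S+j$ for $S\cup\{j\}$. Setting $\sigma_j=t\in[-1,1]$ turns an $S$-model into an $(S+j)$-model. Forcing a pair that meets $S$ to be present or absent gives another $S$-model.

The \emph{view} $O_i(S)$ consists of $T_i$, the lists and all coins of the users in $S$, and all coins of $B_{i+1},\dots,B_r$. Define
\begin{gather*}
\mathcal A_i(s)=\sup\E\bigl[\sigma_jf(O_i(S))\bigr],\qquad
\mathcal B_i(s)=\sup\E\bigl[\sigma_jf(O_i(S+j))\bigr],\\
\mathcal C_i(s)=\sup\frac1m\E\Bigl|\sum_{v\in V\setminus S}\sigma_vf_v(O_i(S+v))\Bigr|.
\end{gather*}
The suprema range over $S$-models with $|S|\le s$, vertices $j\in V\setminus S$, and functions with values in $[-1,1]$. For every integer $1\le b\le m$, we will show that
\begin{align}
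\mathcal A_0(s)&\le2\theta s,\label{eq:r0}\\
\mathcal B_i(s)&\le2\theta s+2\lambda\,\mathcal A_i(s+1),\label{eq:r1}\\
\mathcal C_i(s)&\le\mathcal B_i(s+b-1)+2/\sqrt b,\label{eq:r2}\\
\mathcal A_i(s)&\le2\theta s+Ce^\veps\lambda\bigl(\mathcal C_{i-1}(s+1)+\theta+\delta\bigr)\qquad(i\ge1).\label{eq:r3}
\end{align}

\textbf{Proof of \eqref{eq:r0} and \eqref{eq:r1}.} Let $g(t)$ be the mean of $f$ when $\sigma_j=t$, so that $\E[\sigma_jf]\le\sup_t|g'(t)|$. Let $f_v^x$ be the value of $f$ in a run with $A_{jv}$ forced to $x$. As in \eqref{eq:russo},
\begin{equation}\label{eq:russo2}
g'(t)=\theta\sum_{v\in V\setminus(S+j)}\E\bigl[\sigma_v(f_v^1-f_v^0)\bigr]\pm2\theta s,
\end{equation}
where the error term accounts for the edges from $j$ to $S$. If $f$ is a function of $O_0(S)$, then $f_v^1=f_v^0$, which gives \eqref{eq:r0}. If $f$ is a function of $O_i(S+j)$, then each $\E[\sigma_vf_v^x]$ is an expectation in an $(S+j)$-model, and so has absolute value at most $\mathcal A_i(s+1)$. This gives \eqref{eq:r1}.

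\textbf{Proof of \eqref{eq:r2}.} Split $V\setminus S$ into at most $2m/b$ blocks of size at most $b$. For a block $v_1,v_2,\dots$, let
\[
M_l=\E\bigl[\sigma_{v_l}\mid O_i(S\cup\{v_1,\dots,v_l\}),\ \sigma_{v_1},\dots,\sigma_{v_{l-1}}\bigr].
\]
Conditioning on the first $l-1$ labels gives an $(S\cup\{v_1,\dots,v_{l-1}\})$-model. Taking $f=\operatorname{sign}(M_l)$ in that model shows that $\E|M_l|\le\mathcal B_i(s+b-1)$. The terms $(\sigma_{v_l}-M_l)f_{v_l}$ are martingale differences with variance at most one. Their sum over the block therefore has mean absolute value at most $\sqrt b$. Summing over the blocks gives \eqref{eq:r2}.

\textbf{Proof of \eqref{eq:r3}.} Let $f$ be a function of $O_i(S)$. Fix $v$ in \eqref{eq:russo2} and put $H=B_i\cup\{j,v\}$. Condition on the labels, on all edges except $jv$, and on all coins outside $H$. Let $Y_l$ be the union of the messages of $H$ in round $l$. Under this conditioning, $T_l$ is a function of $Y_1,\dots,Y_l$, and $f$ is a function of $Y_1,\dots,Y_i$. Neither function depends on $A_{jv}$.

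Given the past, the law of $Y_l$ depends only on $T_{l-1}$ and the lists of $j$ and $v$. Its two versions, for $A_{jv}=0$ and $A_{jv}=1$, are $(\veps_l,\delta_l)$-close. Let $\psi_l$ be their function from Lemma~\ref{lem:clip}. In the run with $A_{jv}=0$, put
\[
\Psi_v=\prod_{l\le i}\bigl(1+\psi_l(Y_l)\bigr)-1,\qquad\text{so that }|\Psi_v|\le e^\veps.
\]
Replace the conditional laws for $A_{jv}=1$ by their clipped versions, one round at a time. The $l$th replacement changes the joint measure by at most $2\delta_le^\veps$ in $\ell_1$. Hence $\E[f_v^1-f_v^0]=\E[\Psi_vf_v^0]\pm2e^\veps\delta$. Exactly as in Step 3 of Appendix~\ref{app:influence},
\[
|g'(t)|\le2\theta s+2e^\veps\lambda\delta+\theta\,\E\Bigl|\sum_{v\in V\setminus(S+j)}\xi_v\Psi_v\Bigr|.
\]
Since $\sigma_v^2=1$, we can write
\[
\xi_v=(1-A_{jv})\,\frac{(1-p)\sigma_v+\theta t}{(1-p)^2-\theta^2t^2},
\]
and the denominator is at least $1/3$. The variable $(1-A_{jv})\Psi_v$ is determined by $T_{i-1}$, the lists and coins of $j$ and $v$, and the coins of $B_i$. It is thus a function of $O_{i-1}(S+j+v)$. So the last expectation is at most $Ce^\veps m(\mathcal C_{i-1}(s+1)+\theta)$, which proves \eqref{eq:r3}.

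\textbf{Solving the recursion.} Take $b=\lceil m^{2/3}\rceil$. Put $K=Ce^\veps\lambda$ with $C$ large, and $\kappa=3rb\theta+b^{-1/2}+\delta$. Whenever $s+b+1\le3rb$, inequalities \eqref{eq:r1}--\eqref{eq:r3} give
\[
\mathcal A_i(s)\le K^2\mathcal A_{i-1}(s+b+1)+K\kappa.
\]
Starting from $s=1$ and iterating $r$ times, the argument never exceeds $1+r(b+1)\le3rb$. With \eqref{eq:r0}, this gives $\mathcal A_r(1)\le3K^{2r}\kappa$. Moreover $\kappa\le7r\lambda m^{-1/3}+\delta$.

Finally, for $j\ne l$, conditioning on $\sigma_l$ gives an $\{l\}$-model, so $\E[\sigma_j\sigma_l\hat\sigma_j\hat\sigma_l]\le\mathcal A_r(1)$. Hence $\E\langle\hat\sigma,\sigma\rangle^2/m^2\le\mathcal A_r(1)+1/m$. Enlarging $C$ gives the theorem.\qed

\section{Proof of Proposition~\ref{prop:power}}

Let $r=\lceil4\log m/\log d\rceil+1$. Choose disjoint layers $V_0,\dots,V_r\subseteq V$ of size $m'=\lfloor m/(r+1)\rfloor$, and let $x^{(0)}$ be the all-ones vector on $V_0$. In round $i$, each $v\in V_i$ publishes
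\[
y_v=\sum_{w\in V_{i-1}}(A_{vw}-p)\,x^{(i-1)}_w+\operatorname{Lap}(2(r+1)),
\]
and the analyzer sets $x^{(i)}=y/\|y\|_\infty$. In round $r+1$, every $v\in V$ publishes the same statistic for the vector $\operatorname{sign}(x^{(r)})$, and the signs of these reports are the output. Each round is $(1/(r+1),0)$-edge DP for every set of participants. Rounding the reports to a sufficiently fine grid makes the alphabet countable and does not affect the bounds below.

Put $\lambda'=\theta m'$ and $\beta_i=\frac1{m'}\sum_{v\in V_i}x_v^{(i)}\sigma_v$. In round $i\le r$ we have $y_v=\lambda'\beta_{i-1}\sigma_v+z_v$. This round uses fresh edges. So, given the labels and the past, the $z_v$ are independent and centered, with variance $O(d)$.

Let $N=C\sqrt{d\log n}$. With probability $1-o(1)$, in all these rounds,
\[
\max_v|z_v|\le N,\qquad\Bigl|\frac1{m'}\sum_v\sigma_vz_v\Bigr|\le\frac N{\sqrt{m'}}.
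\]
The first bound follows from Bernstein's inequality and the Laplace tail. The second follows from Chebyshev's inequality, since $r=o(\log n)$. Also $|\beta_0|\ge1/(\sqrt{m'}\log n)$ with probability $1-o(1)$.

Since $d\ge\log^7n$, we have $\lambda'/N\ge4d^{1/4}\ge2\log n$. By induction, $\lambda'|\beta_{i-1}|\ge2N/\sqrt{m'}$ and
\[
|\beta_i|\ge\frac{\lambda'|\beta_{i-1}|/2}{\lambda'|\beta_{i-1}|+N}\ge\min\bigl\{\tfrac14,\ d^{1/4}|\beta_{i-1}|\bigr\}.
\]
The choice of $r$ gives $|\beta_{r-1}|\ge1/4$. As $\lambda'/4>N$, the vector $\operatorname{sign}(x^{(r)})$ equals $\sigma$ on $V_r$ up to a global sign. These two possible vectors are fixed given the labels, so Bernstein's inequality applies to the last round as well. With probability $1-o(1)$, every report in that round is within $N<\lambda'$ of $\lambda'\sigma_v$, up to the same global sign. All labels are therefore recovered.\qed

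\end{document}
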